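# On the Maximality of an Expansion of First-Order Belnap-Dunn Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much closer to classical logic the expansion of first-order Belnap-Dunn logic with implication and falsity can be brought by adding axiom schemata. Continuum many paradefinite logics are constructed that lie between this logic and classical logic, are closed under relativization, and are sound for all finite structures. It is then shown that every proper extension that is closed under relativization and proves no new quantifier-free formula lacks Beth's definability property. The proof uses a lower bound for bounded-depth circuits. An example shows that, with equality, closure under relativization cannot be omitted. Without function symbols, the extensions that are closed under relativization and have Beth's property are classified. Without equality as well, exactly fourteen extensions have the property.

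**Keywords:** Belnap-Dunn logic, paradefinite logic, maximality, Beth definability, bounded-depth circuit

**Mathematics Subject Classification:** 03B50 (Primary), 03B53, 03C40 (Secondary)

## 1 Introduction

Middelburg [11] studies the logic $\mathrm{BD}^{\supset,\mathsf F}$, which adds an implication and a falsity connective to first-order Belnap-Dunn logic. We abbreviate its name to BD and write FOCL for classical logic with the same language. BD is paradefinite, i.e. both paraconsistent and paracomplete. It is argued in [11] to be the most natural paradefinite logic relative to FOCL, and it is remarked there (Section 3.5) that extending it destroys paraconsistency or paracompleteness.

Taken literally, this remark fails for a propositional reason. The formula $p\land\neg p\supset q\lor\neg q$ is not valid in BD, but it belongs to the intersection of the two three-valued extensions in Section 4.3 of [11], and that intersection is paradefinite. We ask what happens at the level of the quantifiers. Can classical laws be added to BD without affecting its quantifier-free part, and if so, at what cost?

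Such laws exist. An example is $p\land\neg p\supset(\theta\supset\mathsf F)$, where $\theta$ says that $R$ is a strict order without maximal elements. Our results are the following.

- Between BD and FOCL there are continuum many paradefinite logics that are closed under relativization and sound for all finite structures. None of the recursively enumerable ones is maximal among the recursively enumerable ones (Theorem 1).
- BD is the only extension that is closed under relativization, has Beth's definability property, and proves no new quantifier-free formula (Corollary 1 of Theorem 2). This holds with equality and function symbols as in [11].
- With equality, closure under relativization cannot be omitted (Theorem 3). Without equality and function symbols, it is automatic.
- Without function symbols, every extension that is closed under relativization and has Beth's property is generated by quantifier-free formulas. All these extensions are determined (Theorems 4 and 5).

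The earlier maximality results for logics of this kind that we know of are propositional [1,2,4]. Beth's theorem is known to fail over finite structures [6]. Maksimova [10] and Shreiner [12] have given examples of superintuitionistic predicate logics with and without interpolation or Beth's property. Theorem 2 differs from these results in giving a necessary condition on all extensions closed under relativization. To our knowledge, it is new even for extensions of classical logic.

Two ideas in its proof are borrowed. The use of a recursion along a finite order as an implicit definition comes from the counterexamples over finite structures [6]. The passage from finite approximations to an infinite object through a nonstandard initial segment comes from Lindström [9].

The paper is organized as follows. BD is recalled in Section 2, and its extensions are introduced in Section 3. The paradefinite examples are given in Section 4, the maximality results in Section 5, and the classifications in Section 6. Section 7 contains concluding remarks. The longer proofs are in appendices.

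## 2 The Logic BD

The semantics of BD and its embedding in classical logic are recalled from [11]. Some notions concerning structures are then introduced.

### 2.1 Languages and structures

**Assumption 1.** The alphabet is effectively given and has infinitely many predicate symbols of each arity. Constants count as function symbols, and $p,q$ are predicate symbols of arity 0.

We consider three languages:

- the *full* language, with equality and function symbols;
- the *relational* language, with equality but without function symbols;
- the *pure* language, with neither.

A statement applies to all three unless it is explicitly restricted.

The truth values are $\mathsf t,\mathsf f,\mathsf b,\mathsf n$, of which $\mathsf t$ and $\mathsf b$ are designated. They form a lattice with bottom $\mathsf f$, top $\mathsf t$, and $\mathsf b,\mathsf n$ incomparable. The symbols $\land,\forall$ denote infima, $\lor,\exists$ denote suprema, and $\mathsf F$ denotes $\mathsf f$. Negation $\neg$ swaps $\mathsf t$ and $\mathsf f$ and fixes $\mathsf b$ and $\mathsf n$. The value of $a\supset a'$ is $a'$ if $a$ is designated, and $\mathsf t$ otherwise.

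A structure has a non-empty domain. It interprets function symbols by functions and predicate symbols by four-valued relations. The only condition on equality is that the value of $a=a'$ is designated iff $a$ and $a'$ are the same element. For convenience, a structure interprets only finitely many symbols, its *vocabulary*. This always includes $=$ if the language does.

A formula *holds* under an assignment if its value is designated. It is *valid* (*satisfiable*) in a structure if it holds under every (some) assignment. We identify BD with the set of formulas valid in all structures. We identify FOCL with the set of formulas valid in all *two-valued* structures, in which atomic formulas take only the values $\mathsf t,\mathsf f$.

**Notation 1.** We write $\mathsf T$ for $\neg\mathsf F$, ${\sim}A$ for $A\supset\mathsf F$, and $A\leftrightarrow B$ for $(A\supset B)\land(B\supset A)$. We write $\mathrm{glut}(p)$ for $p\land\neg p$ and $\mathrm{gap}(p)$ for ${\sim}p\land{\sim}\neg p$.

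The last two formulas hold iff $p$ has value $\mathsf b$ and $\mathsf n$, respectively. The value of ${\sim}A$ is always $\mathsf t$ or $\mathsf f$. With respect to holding, ${\sim},\land,\lor,\supset,\forall,\exists$ behave classically. Conditions given in words below are to be formalized with these symbols. That $P$ is two-valued is expressed by $\forall\bar x(\neg P(\bar x)\leftrightarrow{\sim}P(\bar x))$.

### 2.2 The embedding

The embedding of [11, Section 7.2] pushes $\neg$ inwards and replaces each $\neg P(\bar t)$ by $P^-(\bar t)$, with $P^-$ a new symbol. This is also done for equality.

Recording where each $P$ and each $\neg P$ holds gives a bijection $M\mapsto M^*$ from structures to classical structures for the doubled vocabulary. A formula holds in $M$ iff its translation is true in $M^*$. Conversely, a classical formula is translated back by writing ${\sim}$ for its negation and $\neg P$ for $P^-$. Hence BD is compact, and every formula holds exactly where some prenex formula does.

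### 2.3 Definable structures

**Definition 1.** A structure $M'$ is *definable* in $M$ if the following conditions are met:

- it has the same domain and the same equality as $M$;
- its function symbols are interpreted as in $M$;
- its other predicate symbols are interpreted by formulas with parameters in $M$.

A subset is *definable* if it is the set on which some formula with parameters holds. The *type* $\mathrm{tp}(M)\subseteq\{\mathsf b,\mathsf n\}$ is the set of non-classical values taken by atomic formulas in $M$.

**Definition 2.** In the pure language, two elements are *indiscernible* if replacing one by the other, at one argument position, never changes the value of an atomic formula. With equality, an element is indiscernible only from itself.

The *width* $\mathrm w(M)\in\{1,2,\dots,\infty\}$ is the number of indiscernibility classes. A structure is *reduced* if all classes are singletons. A *reduction* of $M$ is a substructure with exactly one element from each class.

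**Lemma 1.**

(a) In the pure language, a surjection that preserves the values of atomic formulas preserves the values of all formulas. In all languages, a reduction of $M$ is reduced and has the same valid and the same satisfiable formulas as $M$.

(b) If $a,a'$ are discernible, then some quantifier-free formula with parameters holds of $a$ and not of $a'$. In a finite reduced structure $D$, every relation with values in $\{\mathsf t,\mathsf f\}\cup\mathrm{tp}(D)$ is definable.

(c) If $M'$ is definable in $M$, then $\mathrm{tp}(M')\subseteq\mathrm{tp}(M)$ and $\mathrm w(M')\le\mathrm w(M)$.

*Proof.* (a) The first claim follows by induction on formulas. The map sending each element to its representative preserves atomic values, and the second claim follows.

(b) Take an atomic formula $\alpha(x)$ with parameters whose values at $a$ and $a'$ differ. One of $\alpha,\neg\alpha,{\sim}\alpha,{\sim}\neg\alpha$ is as required. In $D$, conjunctions of such formulas, prefixed with ${\sim}{\sim}$, give two-valued definitions of all singletons. A relation is then defined by a disjunction over all tuples. Each disjunct is the definition of the tuple in conjunction with $\mathsf T$, $\mathsf F$, or an atomic formula with the required value.

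(c) The set $\{\mathsf t,\mathsf f\}\cup\mathrm{tp}(M)$ is closed under all truth functions. By (a), indiscernible elements give the same value to every formula. ∎

The *diagram* of a finite structure is a quantifier-free formula with one variable for each element. It records, for each predicate symbol $P$ (including $=$) and each tuple $\bar a$, whether $P(\bar a)$ and $\neg P(\bar a)$ hold. It also contains the true equations $f(\bar a)=a$.

## 3 Extensions of BD

Extensions are defined as is usual for predicate logics [5]. They correspond to adding axiom schemata to the sequent calculus of [11].

### 3.1 Extensions and their models

**Definition 3.** An *extension* is a set $L\supseteq\mathrm{BD}$ of formulas closed under modus ponens, generalization, and substitution of formulas for predicate symbols other than $=$. Substituted formulas may have additional free variables, whose capture is avoided. The extension *generated* by a set of formulas is the least extension that contains it.

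The consequence relation of $L$ relates $\Gamma$ to $\Delta$ iff $\bigwedge\Gamma'\supset\bigvee\Delta'\in L$ for some finite $\Gamma'\subseteq\Gamma$ and $\Delta'\subseteq\Delta$. Thus $L$ is paradefinite iff it contains neither $p\land\neg p\supset q$ nor $p\lor\neg p$.

Let $Q$ be a unary predicate symbol not in $A$. The formula $A^Q$ is obtained by replacing, throughout, $\forall xB$ by $\forall x(Q(x)\supset B)$ and $\exists xB$ by $\exists x({\sim}{\sim}Q(x)\land B)$. Let $\mathrm{sub}_A(Q)$ say that $Q$ is non-empty and closed under the function symbols of $A$. When $\mathrm{sub}_A(Q)$ holds, the value of a sentence $A^Q$ is the value of $A$ in the substructure on $Q$.

**Definition 4.** An extension $L$ is *relativizable* if $\mathrm{sub}_A(Q)\supset A^Q\in L$ for all sentences $A\in L$. An *$L$-model* is a structure in which all members of $L$ in its vocabulary are valid. $L$ is *finitely sound* if all finite structures are $L$-models.

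**Notation 2.** For a class $K$ of structures, $\mathrm{Th}(K)$ is the set of formulas valid in all members of $K$ that interpret their symbols.

**Lemma 2.** Let $L$ be an extension.

(a) $L=\mathrm{Th}(K)$, where $K$ is the class of $L$-models.

(b) Every structure definable in an $L$-model is an $L$-model.

(c) In the pure language, $L$ is relativizable.

(d) If $L$ is relativizable, then a substructure of an $L$-model is an $L$-model whenever its domain is definable or finite. In particular, a finite structure is an $L$-model if its diagram is satisfiable in an $L$-model.

(e) Let a class $K$ be closed under definable structures, and let each member be expandable within $K$ by any function symbol. Then $\mathrm{Th}(K)$ is an extension.

*Proof.* (a) If $A\notin L$, then ${\sim}A$ and the universal closures of the members of $L$ are finitely satisfiable. Apply compactness and take a reduct.

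(b) The value of a formula in a definable structure is the value of a substitution instance in the original structure.

(c), (d) Suppose first that the language has equality. A definable domain can be named by $Q$, using (b), and a finite domain is definable. This gives the first claim of (d).

Now consider the pure language. Let $M$ be an $L$-model and let $h$ map its domain onto a subset $X$. Suppose that the domain splits into finitely many definable pieces, on each of which $h$ is the identity or a constant. Giving $P(\bar a)$ the value of $P(h\bar a)$ in $M$ yields a structure that is definable in $M$ by case distinction. By (b) and Lemma 1(a), the substructure on $X$ is an $L$-model.

For definable $X$, let $h$ be the identity on $X$ and constant elsewhere. Together with (a), this proves (c). For a finite set $X$ of pairwise discernible elements, Lemma 1(b) gives a definable partition with one element of $X$ in each piece, and $h$ maps each piece to that element. For an arbitrary finite $X$, discard indiscernible duplicates and use Lemma 1(a).

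In all languages, an assignment satisfying a diagram maps the finite structure onto a substructure with the same valid formulas. This gives the second claim of (d).

(e) Generalization is immediate. For modus ponens and substitution, first expand the given member of $K$ by the missing symbols, interpreting predicate symbols by $\mathsf F$. For substitution, then use the observation in (b). ∎

By (e), FOCL and the theory of all finite structures are extensions. Both are relativizable, because both classes of structures are closed under substructures.

### 3.2 Beth's property

**Definition 5.** Let $A$ be a sentence containing a predicate symbol $P$ other than $=$. Let $A'$ be $A$ with $P$ replaced by a new symbol $P'$.

- $A$ *implicitly defines* $P$ in $L$ if $P$ and $P'$ have the same interpretation in every $L$-model of $A\land A'$.
- $A$ *explicitly defines* $P$ in $L$ if there are formulas $C^+(\bar x),C^-(\bar x)$ such that $P(\bar x)\leftrightarrow C^+(\bar x)$ and $\neg P(\bar x)\leftrightarrow C^-(\bar x)$ are valid in every $L$-model of $A$. These formulas may use only the symbols of $A$ other than $P$, and equality if the language has it.

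$L$ has *Beth's property* if, in $L$, every sentence that implicitly defines a symbol also explicitly defines it.

Two formulas are needed because $\mathrm{glut}(p)$ implicitly defines $p$, whereas no formula takes the value $\mathsf b$ in a two-valued structure.

If two structures differ only at $P$, their *join* is the structure that has the two interpretations as $P$ and $P'$.

**Lemma 3.** Suppose that, whenever $A$ implicitly defines $P$ in $L$, no two distinct $L$-models of $A$ with the vocabulary of $A$ differ only at $P$. Then $L$ has Beth's property. This applies if joins of $L$-models are always $L$-models, and in particular to BD.

*Proof.* Let $T$ consist of the translations of $A$ and of the sentences of $L$ in the vocabulary of $A$. Its models are the $M^*$ with $M$ an $L$-model of $A$. In these models, the interpretations of $P$ and $P^-$ are determined by the domain and the other symbols.

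The classical projective Beth theorem says that a predicate so determined is definable in $T$ from those other symbols. It holds with and without equality, as a consequence of Craig's theorem [3, Theorems 2.2 and 3.7]. Translate the two definitions back. ∎

## 4 Paradefinite Logics between BD and FOCL

A finitely sound extension agrees with BD on every fragment in which invalid formulas have finite countermodels. In particular, it has the same quantifier-free formulas and is paradefinite. The next theorem shows that there are many such extensions, since $L_0=\mathrm{BD}$ meets its hypotheses. Its proof is a self-referential independence argument in the style of [8].

**Theorem 1.** Let $L_0\subseteq\mathrm{FOCL}$ be a recursively enumerable, relativizable, finitely sound extension. There are relativizable, finitely sound extensions $L_X\subseteq\mathrm{FOCL}$, for $X\subseteq\mathbb N$, such that:

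- $L_\emptyset=L_0$;
- $L_X\subseteq L_Y$ iff $X\subseteq Y$;
- $L_X$ is recursively enumerable if $X$ is.

*Proof.* By Trakhtenbrot's theorem [14], one can compute from a Turing machine $e$ a classical sentence $\theta_e$ of the pure language that has a finite model iff $e$ halts. Write its negations as ${\sim}$, assume that $p$ does not occur in it, and put
$$B_e\;=\;\mathrm{glut}(p)\supset{\sim}\theta_e .$$
Then $B_e\in\mathrm{FOCL}$, and $B_e$ is valid in all finite structures iff $e$ does not halt.

By the recursion theorem, there is a computable sequence of machines $e_0,e_1,\dots$ that behave as follows. All of them carry out the same exhaustive search for a number $j$ and a derivation of $B_{e_j}$ from $L_0\cup\{B_{e_i}:i\ne j\}$ by the rules of Definitions 3 and 4. If the search first succeeds with $j$, then $e_j$ halts and the other machines run forever. If it never succeeds, no machine halts.

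Suppose that the search succeeds with $j$. Then all premises of the derivation are valid in all finite structures. The rules preserve this property, so $B_{e_j}$ has it too. This contradicts the fact that $e_j$ halts.

Hence the search fails. All $B_{e_i}$ are therefore valid in all finite structures, and none is derivable from $L_0$ and the others. Let $L_X$ be the least relativizable extension containing $L_0\cup\{B_{e_i}:i\in X\}$. ∎

## 5 The Maximality of BD

The following theorem shows that, given Beth's property and relativization, the finite models of an extension force it to have many infinite models.

**Theorem 2.** Let $L$ be a relativizable extension with Beth's property. Let $M$ be a structure such that every quantifier-free formula satisfiable in $M$ is satisfiable in a finite $L$-model. Then $M$ is an $L$-model.

*Proof.* See Appendix A. ∎

The proof needs Beth's property only for a single unary, two-valued predicate. The first corollary is the maximality result.

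**Corollary 1.** BD is the only relativizable extension that has Beth's property and has the same quantifier-free members as BD.

*Proof.* BD is relativizable, and it has Beth's property by Lemma 3. Let $L$ be any such extension and let $\delta$ be the diagram of a finite structure. Since ${\sim}\delta\notin\mathrm{BD}$, we have ${\sim}\delta\notin L$. By Lemma 2(a,d), that structure is an $L$-model.

Every satisfiable quantifier-free formula is satisfiable in a finite structure, as in classical logic. By Theorem 2, all structures are $L$-models, so $L=\mathrm{BD}$. ∎

Consequently, every logic in Theorem 1 other than BD lacks Beth's property.

**Corollary 2.** In the relational or pure language, let $L$ be a relativizable extension with Beth's property. A structure is an $L$-model iff all its finite substructures are. Moreover, $L$ is generated by its quantifier-free members.

*Proof.* The first claim follows from Lemma 2(d) and Theorem 2. Suppose that $M$ validates all quantifier-free members of $L$ in its vocabulary. If $\delta$ is the diagram of a finite substructure of $M$, then ${\sim}\delta\notin L$. That substructure is therefore an $L$-model, and hence so is $M$. Now apply Lemma 2(a). ∎

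With equality, relativizability cannot be omitted from Corollary 1. This remains so for finitely sound extensions that prove nothing new about equality itself.

**Theorem 3.** In the full or relational language, there is a finitely sound extension $L$ with Beth's property such that $\mathrm{BD}\subsetneq L\subseteq\mathrm{FOCL}$ and every member of $L$ whose only non-logical symbol is $=$ belongs to BD.

*Proof.* See Appendix B. ∎

## 6 The Extensions with Beth's Property

Corollary 2 reduces the classification to a question about finite structures. The relational language is treated first.

**Theorem 4.** In the relational language, a relativizable extension has Beth's property iff it is generated by formulas of the forms
$$E,\qquad \mathrm{glut}(p)\supset E,\qquad \mathrm{gap}(p)\supset E,$$
where $E$ is quantifier-free and has no predicate symbol other than $=$.

*Proof.* Let $L$ be generated by such axioms. Let $K$ consist of the structures $M$ that validate the formula $E$ of:

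- each axiom of the first form;
- each axiom of the second form, if $\mathsf b\in\mathrm{tp}(M)$;
- each axiom of the third form, if $\mathsf n\in\mathrm{tp}(M)$.

Every $L$-model is in $K$, because $p$ can be interpreted by any atomic formula with parameters. Conversely, $K$ validates the axioms, and $\mathrm{Th}(K)$ is an extension by Lemmas 1(c) and 2(e). So $K$ is the class of $L$-models. It is closed under substructures. It is also closed under joins, because the type of a join is the union of the two types. By Lemma 3, $L$ has Beth's property.

For the converse, let $L$ be relativizable and have Beth's property. Let $L_1\subseteq L$ be generated by the members of $L$ of the three forms. We show that every $L_1$-model $M$ is an $L$-model. By Corollary 2 and the preceding paragraph, we may assume that $M$ is finite.

Let $D$ be the reduct of $M$ to $=$, and let $\delta(\bar x)$ be its diagram. Write $D^v$ for $D$ expanded by giving $p$ the value $v$. Since ${\sim}\delta$ is not valid in $M$, it is not in $L$. So $D$ is an $L$-model by Lemma 2(d). If $\mathsf b\in\mathrm{tp}(M)$, then similarly $\mathrm{glut}(p)\supset{\sim}\delta\notin L$, so $D^{\mathsf b}$ is an $L$-model. The same holds for $\mathsf n$.

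If $\mathrm{tp}(M)=\{\mathsf b,\mathsf n\}$, consider the sentence
$$\exists\bar x\Bigl(\delta(\bar x)\land\forall y\bigvee_i y=x_i\Bigr)\land\bigl(\mathrm{glut}(p)\lor\mathrm{gap}(p)\bigr).$$
It holds in both $D^{\mathsf b}$ and $D^{\mathsf n}$, so it does not explicitly define $p$. By Beth's property, it does not implicitly define $p$ either. Hence the join of $D^{\mathsf b}$ and $D^{\mathsf n}$ is an $L$-model.

In every case, some $L$-model expands $D$ and has a type that includes $\mathrm{tp}(M)$. By Lemma 1(b), $M$ is definable in it. ∎

In the pure language, the list is finite and no side condition is needed.

**Definition 6.** Let $O_0=\mathsf F$, $O_1=(\exists xP(x))\supset\forall xP(x)$, and $O_\infty=\mathsf T$. For $k=(k_0,k_{\mathsf b},k_{\mathsf n})\in\{0,1,\infty\}^3$ with $k_{\mathsf b},k_{\mathsf n}\le k_0$, let $L[k]$ be generated by
$$O_{k_0},\qquad \mathrm{glut}(p)\supset O_{k_{\mathsf b}},\qquad \mathrm{gap}(p)\supset O_{k_{\mathsf n}}.$$

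**Theorem 5.** In the pure language, the extensions with Beth's property are exactly the fourteen distinct logics $L[k]$, one of which is inconsistent. Nine are contained in FOCL, and four of these nine are paradefinite. The only consistent ones that contain FOCL are FOCL itself and the classical logic of one-element domains.

*Proof.* See Appendix C. ∎

## 7 Concluding Remarks

BD can be strengthened towards classical logic in continuum many ways without losing any finite model. Every strengthening that is closed under relativization and adds no quantifier-free formula loses Beth's property. This gives a precise sense in which the quantificational part of the logic of [11] cannot be improved.

The negative results also apply to Craig interpolation. If $A$ implicitly defines $P$, then an interpolant for $A\land P(\bar x)\supset(A'\supset P'(\bar x))$ provides $C^+$, and $C^-$ is obtained likewise from $\neg P$.

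Two cases have not been classified. One is that of extensions with function symbols that add quantifier-free formulas. The other is that of extensions with equality that are not relativizable. Theorem 3 shows that the latter need not be generated by axioms about equality.

## References

1. Arieli, O., Avron, A.: Four-valued paradefinite logics. Studia Logica 105(6), 1087–1122 (2017)
2. Arieli, O., Avron, A., Zamansky, A.: Maximal and premaximal paraconsistency in the framework of three-valued semantics. Studia Logica 97(1), 31–60 (2011)
3. ten Cate, B., Comer, J.: Interpolation in first-order logic. arXiv:2510.03822 (2025)
4. Coniglio, M.E., Gomez-Pereira, G.T., Figallo, M.: On a four-valued logic of formal inconsistency and formal undeterminedness. arXiv:2212.01677 (2022)
5. Gabbay, D.M., Shehtman, V.B., Skvortsov, D.P.: Quantification in Nonclassical Logic, vol. 1. Elsevier (2009)
6. Gurevich, Y.: Toward logic tailored for computational complexity. In: Computation and Proof Theory. Lecture Notes in Mathematics, vol. 1104, pp. 175–216. Springer (1984)
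7. Håstad, J.: Almost optimal lower bounds for small depth circuits. In: STOC 1986, pp. 6–20 (1986)
8. Kripke, S.A.: "Flexible" predicates of formal number theory. Proceedings of the AMS 13, 647–650 (1962)
9. Lindström, P.: On extensions of elementary logic. Theoria 35, 1–11 (1969)
10. Maksimova, L.L.: Interpolation in superintuitionistic predicate logics with equality. Algebra and Logic 36(5) (1997)
11. Middelburg, C.A.: On an ordinary expansion of first-order Belnap-Dunn logic. arXiv preprint (first version January 2023)
12. Shreiner, P.A.: Intermediate predicate logic without the Beth property. Algebra and Logic 37(1) (1998)
13. Sipser, M.: Borel sets and circuit complexity. In: STOC 1983, pp. 61–69 (1983)
14. Trakhtenbrot, B.A.: The impossibility of an algorithm for the decision problem for finite domains. Doklady Akademii Nauk SSSR 70, 569–572 (1950)

## Appendix A. Proof of Theorem 2

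Assuming that $M$ is not an $L$-model, we construct a sentence that defines a predicate implicitly but not explicitly.

The following known lower bound is used. Take the complete $m$-ary tree of height $N$, with input bits at its leaves. Give an inner node the value 1 iff some child has the value 0, and let $T_{N,m}$ be the function computed at the root. Up to negation of inputs and output, this is the alternating AND/OR formula of depth $N$ and fan-in $m$. Circuits have AND and OR gates of unbounded fan-in, over constants, inputs and negated inputs.

**Fact** (Sipser [13], Håstad [7]). For every $d$ there is an $N\ge1$ such that, for every $c$ and all sufficiently large $m$, no circuit of depth $d$ with at most $m^c$ gates computes $T_{N,m}$.

### A.1 The sentence

By Lemma 1(a), we may assume that $M$ is reduced. If $M$ is finite, the hypothesis applied to its diagram and Lemma 2(d) show that it is an $L$-model. So $M$ is infinite.

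Some member of $L$ is not valid in $M$. Applying ${\sim}$ to its universal closure gives a sentence $\varphi$ that holds in $M$ and in no $L$-model. We may assume that
$$\varphi=Q_1x_1\cdots Q_kx_k\,\psi$$
with $\psi$ quantifier-free. Let $\varphi_j(x_1,\dots,x_j)$ be $\varphi$ without its first $j$ quantifiers.

Take new predicate symbols $\preceq,E$ (binary), $U,S,P$ (unary), and $R_j$ (of arity $j$) for $0\le j\le k$. We use three abbreviations:

- $x\prec y$ for ${\sim}(y\preceq x)$;
- $z\lhd z'$ for "$z\prec z'$ and there is no $w$ with $z\prec w\prec z'$";
- $x\in U_z$ for $U(x)\land x\preceq z$.

Let $A$ be the conjunction of the following universally closed conditions.

1. The relation $\preceq$ is reflexive, transitive and total. Some $\preceq$-least element is in $U$. If $z\prec w$, then $z\lhd z'$ for some $z'$.
2. $R_0$ holds, and $R_k(\bar x)\supset\psi(\bar x)$.
3. For $1\le j\le k$: suppose that $z\lhd z'$, that $x_1,\dots,x_{j-1}\in U_z$, and that $R_{j-1}(\bar x)$. If $Q_j=\forall$, then $R_j(\bar x,y)$ for all $y\in U_z$. If $Q_j=\exists$, then $R_j(\bar x,y)$ for some $y\in U_{z'}$.
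4. For each function symbol $f$ of $M$: if $z\lhd z'$ and all entries of $\bar x$ are in $U_z$, then $f(\bar x)\in U_{z'}$.
5. $P$ is two-valued, and
$$P(y)\leftrightarrow\bigl(S(y)\lor\exists x(x\prec y\land E(x,y)\land{\sim}P(x))\bigr).$$

### A.2 The definition is implicit

**Lemma 4.** $A$ implicitly defines $P$ in $L$.

*Proof.* Suppose that $P$ and $P'$ differ at $w$ in an $L$-model $M'$ of $A\land A'$. We may assume that $M'$ has the vocabulary of $A\land A'$. Both predicates are two-valued. Put
$$I=\{z: P\text{ and }P'\text{ agree at all }y\preceq z\},\qquad J=I\cap U .$$

By condition 5, if $P$ and $P'$ agree at all $x\prec y$, then they agree at $y$. So $I$ contains the least elements, and $J$ is non-empty by condition 1.

If $z\in I$, then $z\prec w$, so there is a $z'$ with $z\lhd z'$. Whenever $x\prec y\preceq z'$, we have $x\preceq z$. Hence $z'\in I$. Since $I$ is downward closed, also $U_{z'}\subseteq J$.

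Every finite tuple from $J$ lies in $U_z$ for some $z\in I$. By condition 4, $J$ is therefore closed under the function symbols. Let $M''$ be the substructure on $J$.

By downward induction on $j$, if $\bar a\in J^j$ and $R_j(\bar a)$ holds, then $\varphi_j(\bar a)$ holds in $M''$. The case $j=k$ is condition 2. The induction step is condition 3, where for a universal quantifier we choose $z\in I$ above both the tuple and the element under consideration.

Since $R_0$ holds, $\varphi$ holds in $M''$. But $J$ is definable, so $M''$ is an $L$-model by Lemma 2(d). This contradicts the choice of $\varphi$. ∎

### A.3 The definition is not explicit

**Lemma 5.** $A$ does not explicitly define $P$ in $L$.

*Proof.* Suppose that $P(x)\leftrightarrow C(x)$ is valid in every $L$-model of $A$, where $C$ uses only equality (if available) and the symbols of $A$ other than $P$. We may assume that $C$ is prenex, with $d$ quantifiers. Take $N$ from the Fact for depth $d+2$.

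Choose finite subsets $\emptyset\ne X_0\subseteq\dots\subseteq X_N$ of $M$ such that, for $i<N$, the set $X_{i+1}$ contains:

- $f(\bar a)$, for every function symbol $f$ of $M$ and every tuple $\bar a$ from $X_i$;
- an element $a$ such that $\varphi_j(\bar a,a)$ holds in $M$, whenever $Q_j=\exists$, $\bar a\in X_i^{j-1}$, and $\varphi_{j-1}(\bar a)$ holds in $M$.

*Finite models.* Let $Y\supseteq X_N$ be an arbitrarily large finite subset of $M$. Form a quantifier-free formula $\delta$ with variables for the elements of $Y$ and for some further parameters. Its conjuncts are:

- the instances $\psi(\bar a)$, with $\bar a\in X_N^k$, that hold in $M$;
- the true equations $f(\bar a)=a$ between elements of $X_N$;
- for distinct $a,a'\in Y$, a formula $\chi(a,\bar c)\land{\sim}\chi(a',\bar c)$ that holds in $M$, as given by Lemma 1(b).

By adding valid conjuncts, we may assume that $\delta$ contains all symbols of $M$.

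By hypothesis, $\delta$ is satisfied in a finite $L$-model $D$. Passing to a reduct and then to a reduction, we may assume that $D$ has the vocabulary of $M$ and is reduced. The elements of $Y$ have distinct images in $D$. Thus $|D|$ can be made arbitrarily large, and we identify $X_N$ with its image.

Let $m$ be greatest such that the complete $m$-ary tree of height $N$ has at most $|D|-|X_N|$ nodes. Then $m$ tends to infinity with $|D|$, and $|D|\le m^{N+1}$ for large $m$. Identify the nodes of the tree with elements of $D$ outside $X_N$.

*Expansions.* Assign a level to each element of $D$. An element of $X_N$ gets the least $i$ such that it belongs to $X_i$. A node of the tree gets its height, the leaves having height 0. All other elements get level 0. Interpret the new symbols by two-valued relations as follows:

- $\preceq$ compares levels, and $U$ is $X_N$;
- $R_j$ consists of the $\bar a\in X_N^j$ such that $\varphi_j(\bar a)$ holds in $M$;
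- $E(x,y)$ says that $x$ is a child of $y$;
- $S$ is an arbitrary set of leaves;
- $P$ is the set of nodes with value 1 when exactly the leaves in $S$ have value 1.

All levels $0,\dots,N$ are inhabited. So $z\lhd z'$ says that the level increases by one, and $U_z=X_i$ for $z$ of level $i$. Conditions 1–4 follow from the choice of the $X_i$ and of $\delta$. Condition 5 is the rule for evaluating the tree. By Lemmas 1(b) and 2(b), each of these expansions is an $L$-model of $A$.

*Circuits.* It follows that, for every $S$, the formula $C$ holds at the root iff $T_{N,m}$ has value 1 on $S$. Only $S$ varies among the symbols of $C$.

Replace each universal quantifier of $C$ by an AND over $D$, and each existential quantifier by an OR over $D$. Under each assignment, whether the quantifier-free part holds depends on a bounded number of bits of $S$. It is therefore computed by a disjunctive normal form of bounded size.

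The result is a circuit for $T_{N,m}$ of depth at most $d+2$ with $O(|D|^d)=O(m^{d(N+1)})$ gates. Such circuits exist for arbitrarily large $m$, contrary to the Fact. ∎

Lemmas 4 and 5 contradict Beth's property. This proves Theorem 2. ∎

## Appendix B. Proof of Theorem 3

The example uses the fact that $\neg(x=y)$ may hold on an arbitrary binary relation. Write $x<y$ for this formula. Call a structure *ordered* if $<$ is a dense strict linear order without endpoints. In an ordered structure, the value of $a=a'$ depends only on the order type of $(a,a')$.

Let $I$ be an open interval with endpoints $a<a'$. Two tuples are *$I$-similar* if they have the same order type and, at each position, their entries are equal or both lie in $I$. A relation is *flat on $I$* if it takes the same value on $I$-similar tuples. It is then flat on all subintervals of $I$.

A symbol is *tame* if every interval has a subinterval on which the symbol is flat. For a function symbol, this refers to its graph. Let $K$ consist of the structures that are not ordered, together with the ordered structures in which all symbols are tame.

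We show that $K$ is closed under definable structures. A structure definable in an unordered structure is unordered. In an ordered member of $K$, fix finitely many parameters and an interval. Shrink the interval to an interval $I$ that avoids the parameters and on which all symbols are flat.

If $\bar a,\bar a'$ are $I$-similar, then for every $c$ there is a $c'$ such that $\bar ac,\bar a'c'$ are $I$-similar. Take $c'=c$ if $c\notin I$, and use density otherwise. By induction, $I$-similar tuples satisfy the same formulas in $M^*$, with functions replaced by their graphs. Hence every formula with the given parameters defines a relation that is flat on $I$. This proves the closure.

Constant functions are tame, so $L=\mathrm{Th}(K)$ is an extension by Lemma 2(e). For each symbol, a single sentence in that symbol and $=$ says that the symbol is tame if the structure is ordered. These sentences belong to $L$, so $K$ is exactly the class of $L$-models. Since $K$ is closed under joins, $L$ has Beth's property by Lemma 3.

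Finite structures are not ordered. Neither are two-valued structures, in which $<$ is symmetric. Thus $L$ is finitely sound and contained in FOCL. Every structure with vocabulary $\{=\}$ is in $K$, which gives the claim about equality.

Finally, take the rationals, with $\neg(x=y)$ holding on their usual strict order. Add a unary predicate that holds on a dense set with dense complement. This structure is not in $K$, so $L\ne\mathrm{BD}$. ∎

## Appendix C. Proof of Theorem 5

The models of $L[k]$ are described first. For $s\subseteq\{\mathsf b,\mathsf n\}$, put
$$k(s)=\min(\{k_0\}\cup\{k_v:v\in s\}).$$

The structures with $\mathrm w(M)\le k(\mathrm{tp}(M))$ validate the axioms of $L[k]$, and they are closed under definable structures by Lemma 1(c). So they are $L[k]$-models by Lemma 2(e).

Conversely, an $L[k]$-model of type $s$ validates all instances of $O_{k(s)}$, since $p$ can be given any value in $s$. Thus $k(s)\ne0$. If $k(s)=1$, the width is 1 by Lemma 1(b). Hence
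$$M\text{ is an }L[k]\text{-model}\quad\text{iff}\quad \mathrm w(M)\le k(\mathrm{tp}(M)).$$

The $9+4+1$ admissible triples therefore give distinct logics. The logic $L[k]$ is contained in FOCL iff $k_0=\infty$. It is paradefinite iff $k_{\mathsf b},k_{\mathsf n}\ge1$, and it contains FOCL iff $k_{\mathsf b}=k_{\mathsf n}=0$. It remains to identify these logics with the extensions that have Beth's property.

**Each $L[k]$ has Beth's property.** We apply Lemma 3. Suppose that $A$ implicitly defines $P$, but that two distinct $L[k]$-models $M_1,M_2$ of $A$, of types $s_1,s_2$, differ only at $P$. Then their join is not an $L[k]$-model. Since $k(s_1\cup s_2)=\min(k(s_1),k(s_2))$, the join has width at least 2 and, say, $k(s_1)=1$.

So all predicates of $M_1$ are constant, and $P$ is not constant in $M_2$. It follows that $k(s_2)=\infty$. Pull $M_2$ back to the square of its domain along each of the two projections. By Lemma 1(a), this gives two models of $A$. They differ at $P$ and nowhere else. Their join has type $s_2$ and is therefore an $L[k]$-model. This contradicts implicit definability.

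**There are no others.** Let $L$ have Beth's property. It is relativizable by Lemma 2(c). Let $\kappa(s)$ be the supremum of the sizes of the finite reduced $L$-models whose type includes $s$, and 0 if there are none. Then $\kappa$ does not increase as $s$ grows. We claim that
$$M\text{ is an }L\text{-model}\quad\text{iff}\quad \mathrm w(M)\le\kappa(\mathrm{tp}(M)).\tag{$*$}$$

Let $M$ be finite. Necessity follows by taking a reduction. For sufficiency, take a finite reduced $L$-model $D$ of size at least $\mathrm w(M)$ whose type includes $\mathrm{tp}(M)$. Pull back a reduction of $M$ along a surjection from $D$. The result is definable in $D$ by Lemma 1(b), and it has the same valid formulas as $M$.

For infinite $M$, use Corollary 2. Finite substructures have no greater type or width than $M$. Moreover, for every finite $r\le\mathrm w(M)$, some finite substructure has type $\mathrm{tp}(M)$ and width at least $r$. This proves $(*)$.

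Next, suppose that $2\le\kappa(s)<\infty$ for some $s$. Let $A$ say that $P$ is a two-valued equivalence relation with at least $\kappa(s)$ classes. Add the conjunct $\mathrm{glut}(p)$ if $\mathsf b\in s$, and the conjunct $\mathrm{gap}(q)$ if $\mathsf n\in s$.

An $L$-model of $A\land A'$ has width at most $\kappa(s)$, and indiscernible elements are related by both $P$ and $P'$. So both relations coincide with indiscernibility, and $A$ implicitly defines $P$. By $(*)$, $A$ has an $L$-model. In that model $P$ is not constant, whereas a formula built from $p$ and $q$ does not depend on its variables. So $A$ does not explicitly define $P$, a contradiction. Hence $\kappa$ takes its values in $\{0,1,\infty\}$.

Finally, suppose that $r=\kappa(\{\mathsf b,\mathsf n\})$ is smaller than both $\kappa(\{\mathsf b\})$ and $\kappa(\{\mathsf n\})$. Then $r\in\{0,1\}$. Let $A$ be $\mathrm{glut}(p)\lor\mathrm{gap}(p)$. If $r=1$, add that a unary predicate $Q$ is two-valued and holds of some but not all elements.

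A model of $A\land A'$ in which $p$ and $p'$ differ has type $\{\mathsf b,\mathsf n\}$ and width greater than $r$. By $(*)$, it is not an $L$-model, so $A$ implicitly defines $p$. But, again by $(*)$, $A$ has two $L$-models with $r+1$ elements that differ only at $p$. So $A$ does not explicitly define $p$, a contradiction.

Therefore $\kappa(s)=k(s)$ for all $s$, where $k=(\kappa(\emptyset),\kappa(\{\mathsf b\}),\kappa(\{\mathsf n\}))$. By $(*)$ and Lemma 2(a), $L=L[k]$. ∎
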